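# The Roots of the Kernel Weighted Surrogate Equation in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel weighting of a convex surrogate loss gives a classification method that does not require knowledge of the link function, but it destroys convexity. We ask how many roots the resulting equation has and what they reveal about the optimal rule. With sample size $n$, bandwidth $h$ and $p$ coefficients, the root is asymptotically unique and consistent if and only if $nh^3\to\infty$. When $nh^3\to0$, the number of roots is asymptotic to a constant times $(nh^3)^{-(p-1)/2}$, half of them classify backwards, and their empirical distribution has a nonrandom limit. Collectively, these roots are very accurate. At $h=n^{-3/5}$, the average of their boundaries converges at rate $n^{-2/5}$, the rate of the unique root at the usual bandwidth $n^{-1/5}$. When the link has $r$ derivatives, a weighted average attains the minimax rate $n^{-r/(2r+1)}$ with the same nonnegative kernel.

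**Key words and phrases:** Binary classification, Kac–Rice formula, kernel weighting, multiple roots, undersmoothing.

## 1 Introduction

A choice between two diagnoses, or between accepting and rejecting an applicant, is often made from the sign of a linear combination of covariates. Let $Y\in\{1,-1\}$ be the class label and $X$ a covariate vector of fixed dimension $p\ge2$ with first component 1. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, under the model

$$P(Y=1|X)=g(\beta_0^TX),\tag{1}$$

where $g$ is an unknown distribution function, $g(0)=1/2$, and $\beta_{0p}\ne0$. The misclassification rate $R(\beta)=P(Y\neq\mathrm{sign}(\beta^TX))$ is smallest at the positive multiples of $\beta_0$.

For this model, Xiong, Shao and Wang (2019) proposed weighting the gradient of a truncated quadratic surrogate by a kernel $K$ supported on $[-1,1]$. When $h\le1/2$ the truncation has no effect, and their equation (15) becomes

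$$\sum_{i=1}^n(Y_i-2\beta^TX_i)\,X_i\,K(\beta^TX_i/h)=0.\tag{2}$$

They estimate $g'(0)\beta_0$ by the solution of (2). Their Theorem 2 asserts consistency for bandwidths as small as $nh\to\infty$ permits, and an excess misclassification rate $O_p(n^{-4/5})$ when $h\asymp n^{-1/5}$. That theorem assumes that a matrix $D$ is positive definite. However, $D$ is a second moment matrix of points on the hyperplane $\beta_0^Tx=0$, so $D\beta_0=0$. Whether (2) determines an estimator is therefore not settled there.

Multiple roots are usually treated as a problem of selecting the right one (Small, Wang and Yang, 2000). Reeds (1985) showed that the number of false maxima of the Cauchy likelihood has a Poisson limit. Mammen (1995) and Konakov and Mammen (1997) studied the expected number of modes of kernel density estimators.

In binary classification, minimizing the empirical 0-1 loss gives the rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992) obtained $n^{-r/(2r+1)}$ by smoothing this loss with a kernel of order $r$ and a bandwidth satisfying $nh^4/\log n\to\infty$. Mukherjee et al. (2020) studied smoothing when the conditional probability jumps at the boundary. Averaging can also improve on $n^{-1/3}$, either over subsamples (Shi, Lu and Song, 2018) or against an exponential weight built from the criterion (Jun, Pinkse and Wan, 2015). The latter is the closest precedent for our estimator. To our knowledge, the set of all roots of a kernel weighted classification equation has been neither described nor used for estimation.

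This paper does both. In Section 2 we find the exact bandwidth condition for a unique consistent root. When $nh^3\to0$, we obtain the number and distribution of the roots within a single sample. In Section 3 we show that averaging these roots can give a better rule than the unique root gives at any bandwidth. All proofs are in the Supplementary Material that follows Section 3.

## 2 Roots of the Equation

Write $X=(V^T,X_*)^T$, where $X_*$ is the last component. Changing the sign of $X_*$ if necessary, we take $\beta_{0p}>0$; our estimators do not use this sign. The boundary of the rule $\mathrm{sign}(\beta^TX)$ is $x_*=\theta(\beta)^Tv$, where

$$\theta(\beta)=-(\beta_1,\dots,\beta_{p-1})^T/\beta_p .$$

Let $\theta_0=\theta(\beta_0)$ and $b_0=g'(0)\beta_{0p}$. The following conditions are assumed throughout, for an integer $r\ge2$.

**(C1)** $g$ has $r$ bounded continuous derivatives and $g'(0)>0$.

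**(C2)** The non-constant part of $X$ has a density with bounded support and $r-1$ continuous derivatives on $\mathbb R^{p-1}$.

**(C3)** $K$ is an infinitely differentiable symmetric density with support $[-1,1]$.

**(C4)** $h\to0$, and $nh$ grows at least as fast as some positive power of $n$.

Any $\beta$ that gives zero weight to all observations solves (2) trivially. To exclude such solutions, a *root* means a solution in the compact set

$$\{\beta:\ \theta(\beta)\in\Theta,\ b_1\le|\beta_p|\le b_2\}.$$

Here $0<b_1<b_0<b_2$, and $\Theta$ is compact with $\theta_0$ in its interior. For every $\theta\in\Theta$, the hyperplane $x_*=\theta^Tv$ is assumed to meet the set where the density is positive.

Let $U=X_*-\theta_0^TV$, and let $f(v,\alpha)$ be the density of $(V,U)$. Integrals in $v$ are over its non-constant components and are omitted when $p=2$. Define

$$G=\int vv^Tf(v,0)\,dv,\quad B_K=\int z^2K,\quad V_K=\int K^2,\quad \tilde V_K=\int z^2K^2 .$$

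The matrix $G$ is positive definite. We write $e_j$ for the $j$th coordinate vector.

### 2.1 Uniqueness of the root

**Theorem 1.** *(i) If $nh^3\to\infty$, then with probability tending to one there is exactly one root $\hat\beta$, and $\hat\beta\to g'(0)\beta_0$ in probability. Moreover,*

$$\theta(\hat\beta)-\theta_0=-\frac{B_Kg''(0)}{2b_0g'(0)^2}h^2e_1+(nh)^{-1/2}Z_n+o_p(h^2),$$

*where $Z_n$ converges in distribution to $N(0,V_KG^{-1}/(4b_0))$. If also $nh^5=O(1)$, then $(nh^3)^{1/2}(\hat\beta_p-b_0)$ converges in distribution to $N(0,b_0^3\tilde V_K/(4B_K^2G_{11}))$.*

*(ii) If $nh^3\not\to\infty$, then $\limsup_nP(\text{there is a root with }\beta_p<0)>0$.*

The factor $nh^3$ appears because the length of $\hat\beta$ estimates a derivative of $g$. When $g''(0)\neq0$, part (i) shows that the boundary of the unique root cannot converge faster than $n^{-2/5}$, however smooth $g$ is.

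### 2.2 The number and distribution of roots

Let $\mathcal R_+$ and $\mathcal R_-$ be the sets of roots with $\beta_p>0$ and $\beta_p<0$. To each root we attach its scale and its standardized error,

$$b=|\beta_p|,\qquad u=(nh/b)^{1/2}\{\theta(\beta)-\theta_0\}.$$

Put $W=(v^T,z)^T$ and $d\nu=f(v,0)\,dz\,dv$ for $|z|\le1$. For a given $u$, associate with functions $H(z,v)$ jointly normal variables having means $2b_0\int(u^Tv)H\,d\nu$ and covariances $\int H_1H_2\,d\nu$. Let $F^\circ$ be the vector associated with $K(z)W$, and $J^\circ$ the matrix associated with $K'(z)WW^T$. Define

$$\Lambda(u)=(\text{density of }F^\circ\text{ at }0)\times E\big(|\det J^\circ|\,\big|\,F^\circ=0\big).\tag{3}$$

The first factor is proportional to $\exp(-2b_0^2u^TGu/V_K)$, the normal law of Theorem 1 on the scale of $u$.

**Theorem 2.** *The function $\Lambda$ is positive, even and integrable. Let*

$$\kappa=\int\Lambda(u)\,du\int_{b_1}^{b_2}b^{(3p-5)/2}db .$$

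*If $nh^3\to0$, the following limits hold in probability.*

*(i) Both $(nh^3)^{(p-1)/2}|\mathcal R_+|$ and $(nh^3)^{(p-1)/2}|\mathcal R_-|$ converge to $\kappa$.*

*(ii) The empirical distribution of $(u,b)$ over either set converges weakly to the distribution with density $\kappa^{-1}\Lambda(u)b^{(3p-5)/2}$, $b_1\le b\le b_2$.*

*(iii) $R(\beta)\to R(\beta_0)$ uniformly over $\mathcal R_+$, and $R(\beta)\to1-R(\beta_0)$ uniformly over $\mathcal R_-$.*

**Conclusion 1.** When $nh^3\to0$, a root chosen at random classifies asymptotically no better than a coin toss. Its boundary error has exact order $(nh)^{-1/2}$, which exceeds $n^{-1/3}$. The limiting distribution of its scale does not involve $g$ or $\beta_0$.

## 3 Applications in Classification

Since $\Lambda$ is even, the boundary errors tend to cancel. Since the limiting distribution of the scales is known, the remaining bias can be reduced by weights that involve no unknown quantity. Let $\omega$ be a continuously differentiable function with

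$$\int_{b_1}^{b_2}\omega(b)b^{(3p-5)/2}db\ne0,\qquad \int_{b_1}^{b_2}\omega(b)b^{(3p-5+j)/2}db=0,\quad 2\le j\le r-1.\tag{4}$$

Such a function exists because distinct powers of $b$ are linearly independent. Summing over all roots of both signs, define

$$\bar\theta=\frac{\sum_\beta\omega(|\beta_p|)\,\theta(\beta)}{\sum_\beta\omega(|\beta_p|)},$$

with $\bar\theta=0$ if the ratio is undefined. Let $\bar\beta$ be whichever of $\pm(-\bar\theta^T,1)^T$ makes fewer training errors.

**Theorem 3.** *If $nh^3\to0$, then*

$$\bar\theta-\theta_0=O_p\{(h/n)^{1/4}+(nh)^{-r/2}\}.$$

*In particular, when $h\asymp n^{-(2r-1)/(2r+1)}$,*

$$\bar\theta-\theta_0=O_p(n^{-r/(2r+1)}),\qquad R(\bar\beta)=R(\beta_0)+O_p(n^{-2r/(2r+1)}).$$

With $\sigma=(nh)^{-1/2}$, the first bound is $(n\sigma)^{-1/2}+\sigma^r$. This is the error of a kernel estimator of order $r$ with bandwidth $\sigma$. Thus the random scatter of the roots does the smoothing, and a smaller $h$ smooths more.

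The rate for $\theta_0$ cannot be improved uniformly over links with $r$ bounded derivatives, by the usual two-point argument (see also Horowitz, 1993). Add to $g$ a smooth bump at 0 of width $n^{-1/(2r+1)}$ and height a small multiple of $n^{-r/(2r+1)}$. The Kullback–Leibler divergence between the samples stays bounded, while the point where the link equals $1/2$, and hence the intercept, moves by the order of that height.

**Example 1 (Plain average).** For $r=2$ we may take $\omega=1$. The error is $o_p(n^{-1/3})$ whenever $n^{-2/3}\ll h\ll n^{-1/3}$. At $h=n^{-3/5}$, the number of roots has order $n^{2(p-1)/5}$. A typical root has boundary error of order $n^{-1/5}$, and the average has error $O_p(n^{-2/5})$.

**Example 2 (Linear weights).** Let $r=3$, the order of smoothness of the link used by Xiong, Shao and Wang (2019). With $m_j=\int_{b_1}^{b_2}b^{(3p-5)/2+j}db$, the function $\omega(b)=m_2-m_1b$ satisfies (4). At $h=n^{-5/7}$ the excess misclassification rate is $O_p(n^{-6/7})$, compared with $O_p(n^{-4/5})$ for the unique root.

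**Conclusion 2.** For smooth links, equation (2) yields minimax boundary estimates at bandwidths where its individual roots are unreliable. This statement is asymptotic with $p$ fixed. We make no claim about the cost of finding all roots or about small samples.

## Supplementary Material

### S1 Notation and localization

Positive constants $C,c$ do not depend on $n$ and may change from line to line. All statements are for large $n$. Put

$$\sigma=(nh)^{-1/2},\qquad\varepsilon=(nh^3)^{1/2}=h/\sigma,$$

so that $1/n\le h\le\varepsilon$. Let $m(\alpha)=2g(\beta_{0p}\alpha)-1$. Then $E(Y|X)=m(U)$, $m(0)=0$ and $m'(0)=2b_0$.

Fix a sign $\iota=\pm1$ and write $\beta_p=\iota b$ and $\theta(\beta)=\theta_0+hs$. Let $z_i=b(U_i/h-s^TV_i)$ and $W_i=(V_i^T,z_i)^T$. Since $W_i$ is an invertible linear transformation of $X_i$, equation (2) is equivalent to

$$F(s,b):=\sigma\sum_{i=1}^n(Y_i-2\iota hz_i)K(z_i)W_i=0 .$$

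With $t=hs$ and $w=h/b$, the law of $(Y,z,V)$ restricted to $|z|\le1$ is $wP_{t,w}$, where

$$P_{t,w}(y,dz,dv)=\tfrac12\{1+y\,m(t^Tv+wz)\}f(v,t^Tv+wz)\,dz\,dv .$$

Hence

$$EF=\frac1{\sigma b}\int\{m(t^Tv+wz)-2\iota hz\}K(z)Wf(v,t^Tv+wz)\,dz\,dv.\tag{5}$$

A *cell* is a set $Q=(s_Q+[0,1]^{p-1})\times[b_1,b_2]$ with $s_Q\in\mathbb Z^{p-1}$. Let $Q^+=(s_Q+[-1,2]^{p-1})\times[b_1/2,2b_2]$, and let $\|\cdot\|_{k,Q}$ be the $C^k$ norm on $Q^+$.

**Lemma 1.** *For fixed $k$ and $q>p$, uniformly in $Q$,*

$$E\|F-EF\|_{k,Q}^q\le C,\qquad\|EF\|_{k,Q}\le C\varepsilon(1+|s_Q|).$$

*If $\theta_0+hs\in\Theta$, then $|EF|\ge\varepsilon(c|s|-C)$. For all $a$ exceeding a constant,*

$$P(\text{some root has }|s|_\infty\ge a)\le C\varepsilon^{-q}a^{p-1-q}.\tag{6}$$

*Proof.* We have $\partial z/\partial s=-bV$ and $\partial z/\partial b=z/b$. Every derivative of $F$ therefore has the form $\sigma\sum_i(Y_iH_1+hH_2)$, where $H_1,H_2$ are bounded functions of $(z_i,V_i,b)$ that vanish for $|z_i|>1$. The event $|z|\le1$ has probability at most $Ch$. By Rosenthal's inequality, the $q$th absolute central moment of each derivative is at most $C\sigma^q\{(nh)^{q/2}+nh\}\le C$. The Sobolev embedding of $W^{k+1,q}(Q^+)$ in $C^k(Q^+)$ gives the first bound. The second follows because $|m(U)|\le Ch(1+|s|)$ when $|z|\le1$.

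Since $m$ is nondecreasing and $m'(0)>0$, we have $\alpha m(\alpha)\ge c\alpha^2$ on bounded intervals. By continuity and compactness, $\int vv^Tf(v,t^Tv+wz)\,dv$ is uniformly positive definite for $\theta_0+t\in\Theta$ and $|z|\le1$. The braces in (5) equal $m(t^Tv)+O(h)$. It follows that $(s^T,0)EF\ge\varepsilon(c|s|^2-C|s|)$, which is the third bound.

A root in a cell with large $|s_Q|$ thus forces $\|F-EF\|_{0,Q}\ge c\varepsilon|s_Q|$. Markov's inequality and summation over cells give (6). $\square$

### S2 Proof of Theorem 1(i)

Here $\varepsilon\to\infty$. By (6), with probability tending to one all roots have $s$ in a fixed bounded cube. On that cube, (5) gives

$$EF/\varepsilon\to F_\infty(s,b)=\frac2b\begin{pmatrix}b_0Gs\\(b_0/b-\iota)B_KG_{11}\end{pmatrix}.$$

By Lemma 1, $EF/\varepsilon$ is bounded in $C^2$, and $(F-EF)/\varepsilon\to0$ in $C^1$ in probability. Hence $F/\varepsilon\to F_\infty$ in $C^1$ in probability.

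For $\iota=-1$, $F_\infty$ has no zero. For $\iota=1$, its only zero is $(0,b_0)$, with nonsingular derivative $H=\mathrm{diag}(2G,-2B_KG_{11}/b_0^2)$. So, with probability tending to one, there is exactly one root $(\hat s,\hat b)$. It converges to $(0,b_0)$, and

$$\varepsilon(\hat s^T,\hat b-b_0)^T=-\{H^{-1}+o_p(1)\}F(0,b_0).$$

The summands of $F$ are $O(\sigma)$. By Lindeberg's theorem, $F(0,b_0)-EF(0,b_0)$ is asymptotically normal with covariance $b_0^{-1}\mathrm{diag}(V_KG,\tilde V_KG_{11})$. By (5) and the symmetry of $K$,

$$EF(0,b_0)=\frac{h^2}{\sigma}\left\{\frac{m''(0)B_K}{2b_0^3}\begin{pmatrix}Ge_1\\0\end{pmatrix}+o(1)\right\}.$$

The claims follow from $\theta(\hat\beta)-\theta_0=\sigma\varepsilon\hat s$ and $m''(0)=2g''(0)\beta_{0p}^2$. $\square$

### S3 A local expansion

From now on $\varepsilon$ is bounded. Let $a_n=\lceil\sigma^{-1/4}/\varepsilon\rceil=O(n)$ and $\mathcal D=[-a_n,a_n]^{p-1}\times[b_1,b_2]$. By (C4) and (6) with large $q$, all roots lie in $\mathcal D$ with probability tending to one. Also $ha_n\to0$, so $\mathcal D$ is inside the parameter space.

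Put $\lambda=\sigma\sqrt b$. Then $nw=\lambda^{-2}$ and $u=t/\lambda=\varepsilon s/\sqrt b$. On $\mathcal D$ we have $|u|\le C\sigma^{-1/4}$. Differentiation gives

$$|\det DF|=b^{p-2}|\det(J+e_pF^T)|,$$

$$J=\sigma\sum_i\{(Y_i-2\iota hz_i)K'(z_i)-2\iota hK(z_i)\}W_iW_i^T .$$

Let the vector $\xi(z,v)$ list a basis for the span of the entries of $KWW^T$, $K'WW^T$ and $zK'WW^T$, with $KW$ as its first $p$ entries. There are fixed linear maps with

$$A\xi=zKW,\qquad L\xi=K'WW^T,\qquad L_1\xi=(zK'+K)WW^T.$$

Put $\Xi=(Y\xi,\xi)$ and $S=\lambda\sum_i\Xi_i=(S_1,S_2,S_3)$, where $S_1$ consists of the first $p$ entries and $S_3=\lambda\sum_i\xi_i$. Then

$$\sqrt b\,F=S_1-2\iota hAS_3,\qquad\sqrt b\,J=L(S_1,S_2)-2\iota hL_1S_3.\tag{7}$$

The entries of $\xi$ are polynomials in $v$, so they remain linearly independent in $L^2(\nu)$. Thus $\Gamma=\int\Xi\Xi^TdP_{0,0}$, which has two diagonal blocks equal to $\int\xi\xi^Td\nu$ and is zero elsewhere, is positive definite. Let $\phi$ be the $N(0,\Gamma)$ density.

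We shall need a vector $y_*$ such that

$$\det L(0,y_*)\ne0.\tag{8}$$

Neither $K'$ nor $z^2K'$ is a multiple of $zK$, since the corresponding differential equations have no nonzero compactly supported solution. These three functions are odd. Hence there is an odd function $\chi$ orthogonal to $zK$ but not to $K'$ or $z^2K'$. The vector $\int\chi\xi\,d\nu$ has the form $(0,y_*)$, and its image under $L$ is $\mathrm{diag}(G\int\chi K',G_{11}\int\chi z^2K')$. This proves (8).

Define $\mu=(\mu_1,\mu_2)=2b_0\int(u^Tv)\xi\,d\nu$, so that $\mu_1=(2b_0Gu,0)$. Let

$$d=\lambda^{-1}\int\xi\,m(\lambda u^Tv)f(v,\lambda u^Tv)\,dz\,dv-\mu,\qquad T=S-ES+(d,0).$$

Then $d=O(\lambda|u|^2)=O(1)$. Since $m$ and $f$ are Lipschitz and $w/\lambda=O(\varepsilon)$,

$$(S_1,S_2)=(T_1,T_2)+\mu+O(\varepsilon),\qquad hS_3=hT_3+O(\varepsilon),\tag{9}$$

with nonrandom remainders. The next lemma is an Edgeworth expansion, proved by the classical Fourier method (Bhattacharya and Rao, 1976).

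**Lemma 2.** *There are polynomials $q_0=1,q_1,\dots,q_{r-2}$, not depending on $n,h,b,\iota$, with the following property. Fix $l\ge1$ and let $Z$ be an independent standard normal vector. The density $f_T$ of $T+n^{-l}Z$ satisfies, uniformly in $y$, $b$ and $|u|\le C\sigma^{-1/4}$,*

$$\Big|f_T(y)-\sum_{j=0}^{r-2}\lambda^jq_j(y,u)\phi(y)\Big|\le C(\sigma^{r-1}+h)(1+|u|)^{C_r}e^{-|y|}.$$

*Also $f_T(y)\le C(1+|u|)^{C_r}e^{-|y|}$. The exponent $C_r$ depends only on $r$.*

*Proof.* We first show that, for real vectors $\gamma$,

$$\int(1-\cos\gamma^T\Xi)\,dP_{t,w}\ge c\min(|\gamma|^2,1).\tag{10}$$

The integrand is at most $C\min(|\gamma|^2,1)$, and $P_{t,w}\to P_{0,0}$ uniformly in total variation. It is therefore enough to consider $P_{0,0}$. For small $\gamma$, (10) follows from the positive definiteness of $\Gamma$.

For a unit vector $e$, the function $e^T\Xi$ is nonzero in $L^2(P_{0,0})$ and vanishes at $z=\pm1$. So, for one value of $Y$, there is a box on which $f(v,0)$ and $|\partial_ze^T\Xi|$ are bounded below. The same box works for nearby unit vectors, and finitely many boxes suffice. For $\gamma$ in these directions, integration by parts in $z$ shows that the Lebesgue integral of $\cos\gamma^T\Xi$ over the box is $O(1/|\gamma|)$. This gives (10) for large $\gamma$. For intermediate $\gamma$, the left side is continuous and positive.

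Now let $\zeta=x+i\gamma$ with $x$ real and $|x|\le1$. Then $Ee^{\zeta^TS}=(1+w\Psi)^n$, where $\Psi=\int(e^{\lambda\zeta^T\Xi}-1)dP_{t,w}$. By (10) and the boundedness of $\Xi$,

$$nw\,\mathrm{Re}\,\Psi-x^TES\le C-c\min(|\gamma|^2,\lambda^{-2}),\qquad n|w\Psi|^2\le Cw\{1+\min(|\gamma|^2,\lambda^{-2})\}.$$

Since $|1+w\Psi|\le\exp(w\,\mathrm{Re}\,\Psi+|w\Psi|^2/2)$, we obtain

$$|Ee^{\zeta^TT}|\le C\exp\{-c\min(|\gamma|^2,\lambda^{-2})\}.\tag{11}$$

For $|\gamma|\le\sigma^{-1/4}$, expand the logarithm and use the total variation bound $\|P_{t,w}-P_{t,0}\|\le Ch$:

$$\log Ee^{\zeta^TT}=\lambda^{-2}\int(e^{\lambda\zeta^T\Xi}-1-\lambda\zeta^T\Xi)\,dP_{\lambda u,0}+\zeta^T(d,0)+O(h|\zeta|^2).$$

The first two terms depend only on $(\lambda,\zeta,u)$. By (C1), (C2), $m(0)=0$ and Taylor's theorem, their sum is

$$\tfrac12\zeta^T\Gamma\zeta+\sum_{j=1}^{r-2}\lambda^jk_j(\zeta,u)+O\{\lambda^{r-1}(1+|\zeta|+|u|)^{r+1}\},$$

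where $k_j$ is a fixed real polynomial of degree at most $j+2$. All terms after the first tend to zero uniformly, as does $h|\zeta|^2$. Exponentiating gives

$$Ee^{\zeta^T(T+n^{-l}Z)}=e^{\zeta^T\Gamma\zeta/2}\Big[\sum_{j=0}^{r-2}\lambda^j\hat q_j(\zeta,u)+O\{(\sigma^{r-1}+h)(1+|\zeta|+|u|)^{C_r}\}\Big]$$

for fixed polynomials $\hat q_j$ with $\hat q_0=1$. Define $q_j$ by $q_j\phi=\hat q_j(-\nabla,u)\phi$.

Apply Fourier inversion in $\gamma$ to $e^{x^Ty}\{f_T(y)-\sum_j\lambda^jq_j\phi(y)\}$. By (11) and the Gaussian factor from $Z$, the region $|\gamma|>\sigma^{-1/4}$ contributes at most $n^Ce^{-c\sigma^{-1/2}}$. By (C4), this is smaller than every negative power of $n$. The last display bounds the contribution of the remaining region. Taking $x=y/|y|$, or $x=0$ if $y=0$, proves the first assertion, and the second follows from it. $\square$

### S4 Two inequalities

The first inequality combines Taylor approximation with Bézout's theorem, an idea used by Yomdin (1985).

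**Lemma 3.** *Let $F:Q^+\to\mathbb R^p$ be smooth and $M=\|F\|_{2p,Q}$. If $x_1,\dots,x_k\in Q$ are distinct nondegenerate solutions of $F=y$, then*

$$k^2\le CM^p\sum_{j=1}^k|\det DF(x_j)|^{-1}.$$

*Proof.* Rescale so that $M=1$. We claim that at most $C/\Delta$ solutions have $|\det DF|\ge\Delta$. At each such solution $x$, the least singular value of $DF(x)$ is at least $\alpha=c\Delta\le1$. Put $\rho=c_1\alpha$ and $\rho_1=c_1\alpha^{1/p}\ge\rho$, with $c_1$ a small constant. On the closed ball $B(x,2\rho)$ we have $\|DF-DF(x)\|\le\alpha/4$, so $F$ is injective there. The balls $B(x,\rho)$ are therefore disjoint.

Cover $Q$ by at most $C\rho_1^{-p}$ boxes of diameter at most $\rho_1$. For each box, let $P$ be the Taylor polynomial of $F-y$ of degree $2p-1$ at a point of the box. Within distance $\rho$ of the box,

$$|F-y-P|\le C\rho_1^{2p}\le\alpha\rho/2,\qquad\|DF-DP\|\le C\rho_1^{2p-1}\le\alpha/4 .$$

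If $x$ lies in the box, then $x'\mapsto x'-DF(x)^{-1}P(x')$ is a contraction of $B(x,\rho)$ into itself. Its fixed point is a nondegenerate zero of $P$. By Bézout's theorem, $P$ has at most $(2p-1)^p$ such zeros. Since $\rho_1^{-p}\le C/\Delta$, the claim follows.

Order the solutions by decreasing $|\det DF|$. The claim gives $j\le C/|\det DF(x_j)|$, and we sum over $j$. $\square$

The second inequality adapts the variance drop lemma of Madiman and Barron (2007).

**Lemma 4.** *Suppose that each of finitely many square integrable statistics $N_Q$ depends only on the observations with $X_i\in A_Q$, where $P(X\in A_Q)\le1/2$. For positive weights $\pi_Q$,*

$$\mathrm{Var}\Big(\sum_QN_Q\Big)\le2\Big(\sup_x\sum_Q\pi_Q1_{A_Q}(x)\Big)\sum_Q\frac{EN_Q^2}{\pi_Q}.$$

*Proof.* Let $B$ be twice the supremum. For one observation, let $\Pi_Q$ be the conditional expectation that leaves a function unchanged on $A_Q$ and averages it over the complement. If $EH=0$, then

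$$E(\Pi_QH)^2=EH^21_{A_Q}+\frac{(EH1_{A_Q})^2}{P(A_Q^c)}\le2EH^21_{A_Q}.$$

Hence $\sum_Q\pi_Q\|\Pi_QH\|_2^2\le B\|H\|_2^2$.

Let $N=\sum_QN_Q$, with Hoeffding decomposition $N-EN=\sum_{I\ne\emptyset}H_I$. The projection $\Pi_Q^{\otimes n}$ preserves each Hoeffding subspace. The norm of $\Pi_Q^{\otimes n}H_I$ is at most the norm obtained by projecting in just one coordinate of $I$. Applying the preceding inequality in that coordinate and summing over $I$ gives

$$\sum_Q\pi_Q\|\Pi_Q^{\otimes n}(N-EN)\|_2^2\le B\,\mathrm{Var}N .$$

Now apply the Cauchy–Schwarz inequality to $\mathrm{Var}N=\sum_QE\{N_Q\Pi_Q^{\otimes n}(N-EN)\}$. $\square$

### S5 Counting the roots

We use the smoothed counting integral behind the Kac–Rice formula (Azaïs and Wschebor, 2009). Let $\delta$ be a smooth probability density supported in the unit ball of $\mathbb R^p$, and put $\delta_\eta(x)=\eta^{-p}\delta(x/\eta)$. For a continuously differentiable $\psi(u,b)$ with $|\psi|+|\nabla\psi|\le C(1+|u|)$, define

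$$N_Q(\psi)=\int_Q\delta_\eta(F)|\det DF|\,\psi\,ds\,db,\qquad N(\psi)=\sum_{Q\subset\mathcal D}N_Q(\psi).$$

By the area formula,

$$N_Q(\psi)=\int\delta_\eta(y)\sum_{x\in Q:\,F(x)=y}\psi\;dy.\tag{12}$$

**Lemma 5.** *There is a constant $l_0$ such that, for $\eta=n^{-l_0}$, with probability tending to one,*

$$N(1)=|\mathcal R_\iota|,\qquad\Big|N(\psi)-\sum_{\mathcal R_\iota}\psi\Big|\le C|\mathcal R_\iota|/n .$$

*Proof.* Let $\rho=n^{-l}$. Call $x\in\mathcal D$ bad if $|F(x)|\le\rho$ and either $|\det DF(x)|\le\rho$ or $x$ is within $\rho$ of $\partial\mathcal D$. Take a $\rho$-net of $\mathcal D$ with at most $Cn^p\rho^{-p}$ points, of which at most $Cn^p\rho^{1-p}$ are within $2\rho$ of the boundary. Deterministically, $S$, $F$ and the first two derivatives of $F$ are $O(n)$. A bad point therefore yields a net point where $|F|\le Cn^p\rho$, and which either has $|\det J|\le Cn^p\rho$ or is within $2\rho$ of the boundary.

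Replace $S$ by $S+\rho Z$ in (7). On the independent event $|Z|\le1$, which has fixed positive probability, these inequalities persist with larger constants. The perturbed vector then lies in a ball of radius $Cn$, and Lemma 2 bounds its density by $n^C$.

Use the coordinates $(S_1-2\iota hAS_3,S_2,S_3)$. When $S_2$ moves in the direction $y_*$, $F$ is constant. By (8), $\det J$ is then a polynomial of degree $p$ whose leading coefficient is bounded away from zero. Its modulus is at most $\Delta$ on a set of length at most $C\Delta^{1/p}$. By Fubini's theorem, at each net point,

$$P(|F|\le Cn^p\rho)\le n^C\rho^p,\qquad P(|F|\le Cn^p\rho,\ |\det J|\le Cn^p\rho)\le n^C\rho^{p+1/p},$$

with exponents $C$ independent of $l$. A bad point thus exists with probability at most $n^C\rho^{1/p}$, which tends to zero for large $l$.

If there is no bad point, $F$ is a proper local diffeomorphism from $\{x\in\mathcal D:|F(x)|<\rho\}$ to the open ball of radius $\rho$. It is therefore a finite covering, possibly empty, with exactly one root on each sheet. Each inverse branch has derivative at most $Cn^{p-1}/\rho$. As a function of $(s,b)\in\mathcal D$, $\psi$ has Lipschitz constant $O(n)$. Take $\eta=\rho n^{-p-1}$ and apply (12). $\square$

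Fix this $\eta$, and let $I(s,b)=E\{\delta_\eta(F)|\det DF|\}$.

**Lemma 6.** *For every fixed $k$, the following hold uniformly on $\mathcal D$.*

*(i) $EN_Q(1)^2\le C(1+\varepsilon|s_Q|)^{-k}$.*

*(ii) There are functions $\Lambda_0=\Lambda,\Lambda_1,\dots,\Lambda_{r-2}$, decreasing faster than every power of $|u|$ and not depending on $n,h,b,\iota$, such that*

$$I(s,b)=b^{p-2}\sum_{j=0}^{r-2}\lambda^j\Lambda_j(u)+O\{(\sigma^{r-1}+\varepsilon)(1+|u|)^{-k}\}.$$

*The function $\Lambda$ is positive and even.*

*(iii) $I(s,b)\ge c$ on the cell with $s_Q=0$.*

*Proof.* The functions $\delta_\eta(F+x)$ and $\delta_\eta(F)|\det DF|$ change by at most $C\eta^{-p-1}(n+|\Delta|)^p|\Delta|$ when $S$ changes by $\Delta$. Replacing $T$ by $T+n^{-l}Z$, with $l$ large, therefore changes their expectations by an arbitrarily small power of $n$. Since $\varepsilon\ge1/n$ and $|u|\le n$, such errors are absorbed in the stated bounds.

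(i) Let $M=\|F\|_{2p,Q}$. By Sard's theorem, almost every $y$ is a regular value of $F$. Jensen's inequality in (12), Lemma 3 and the area formula give

$$N_Q(1)^2\le CM^p\int_Q\delta_\eta(F)\,ds\,db .$$

Split the sample into halves, so that $F=F^{(1)}+F^{(2)}$, and let $M_1,M_2$ be the corresponding norms. Apply Lemma 2 to the second half and integrate out $T_2,T_3$. For every $k$ and $x$, this gives

$$E\delta_\eta(x+F^{(2)})\le C(1+|u|)^{C_r}(1+|x+EF^{(2)}|)^{-k}+n^{-k}.$$

Condition on the first half and use

$$1+|EF|\le(1+|F^{(1)}+EF^{(2)}|)(1+|F^{(1)}-EF^{(1)}|).$$

By Lemma 1, $1+|EF|\ge c(1+|u|)$, all moments of $F^{(1)}-EF^{(1)}$ are bounded, and $EM_1^{2p}\le C(1+|u|)^{2p}$. Hence

$$E\{M_1^p\delta_\eta(F)\}\le C(1+|u|)^{C_r+p-k}.$$

The same holds for $M_2$. Since $M\le M_1+M_2$ and $k$ is arbitrary, (i) follows.

(ii) Integrate against $f_T$ in the variables $x=\sqrt bF$, $y_2=S_2$ and $y_3=T_3$. This change of variables has unit Jacobian. By (7) and (9), apart from the replacement error, $b^{2-p}I$ is the average of

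$$\int\big|\det\{L(0,y_2)+O(\Delta)\}\big|\;f_T\big((0,y_2)-\mu+O(\Delta),\,y_3\big)\,dy_2\,dy_3\tag{13}$$

over $x$ with density $b^{-p/2}\delta_\eta(x/\sqrt b)$. Here $\Delta=\varepsilon+h|y_3|$, and we have used $|x|\le C\eta\le C\varepsilon$. Define

$$\Lambda_j(u)=\int|\det L(0,y_2)|\,q_j(y,u)\phi(y)\,dy_2\,dy_3,\qquad y=((0,y_2)-\mu,\,y_3).$$

Since $|\mu_1|\ge c|u|$ and $|\mu|\le C|u|$, we have $|y|\ge c(|u|+|y_2|+|y_3|)$. This proves the decay of $\Lambda_j$. Because $h\to0$ and $\varepsilon$ is bounded, the lower bound survives a perturbation of size $O(\Delta)$, with a smaller $c$ and an additive constant.

In (13), replace $f_T$ by its expansion from Lemma 2. Then remove the $O(\Delta)$ terms by applying the mean value theorem to the determinant and to $q_j\phi$. As $\Delta\le\varepsilon(1+|y_3|)$, the integrand changes by at most

$$C(\sigma^{r-1}+\varepsilon)\exp\{-c(|u|+|y_2|+|y_3|)\}.$$

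Integration proves the expansion. Integrating out $y_3$ identifies $\Lambda_0$ with (3). It is positive by (8). It is even because $\mu$ is linear in $u$, while $\phi$ and $|\det L|$ are even.

(iii) On this cell $u$ is bounded, so $f_T\to\phi$ uniformly. Restrict (13) to $|y_2-ay_*|\le1$ and $|y_3|\le1$, with $a$ a large constant. By (8), the determinant has modulus at least one there, and the density is bounded below. $\square$

### S6 Proofs of Theorem 1(ii) and Theorems 2–3

*Proof of Theorem 1(ii).* Pass to a subsequence along which $\varepsilon$ is bounded. Take $\iota=-1$ and the cell with $s_Q=0$. By Lemma 6,

$$P\{N_Q(1)>0\}\ge\{EN_Q(1)\}^2/EN_Q(1)^2\ge c .$$

Lemma 5 now gives $P(\mathcal R_-\ne\emptyset)\ge c-o(1)$. $\square$

*Proof of Theorem 2.* The properties of $\Lambda$ are in Lemma 6. The statistic $N_Q(\psi)$ depends only on observations in $A_Q=\{|U/h-s_Q^TV|\le C\}$, which has probability $O(h)$. Take $\pi_Q=(1+\varepsilon|s_Q|)^{-p}$.

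The first component of $V$ is 1. Hence, once the last $p-2$ coordinates of $s_Q$ are fixed, a given $x$ belongs to boundedly many $A_Q$. It follows that

$$\sup_x\sum_Q\pi_Q1_{A_Q}(x)\le C\sum_{j\in\mathbb Z^{p-2}}(1+\varepsilon|j|)^{-p}\le C\varepsilon^{-(p-2)}.$$

Lemma 6(i) gives $\sum_QEN_Q(\psi)^2/\pi_Q\le C\varepsilon^{-(p-1)}$. By Lemma 4,

$$\mathrm{Var}\{\varepsilon^{p-1}N(\psi)\}\le C\varepsilon .$$

For the mean, integrate Lemma 6(ii) using $ds=(\sqrt b/\varepsilon)^{p-1}du$. Extending the integral of the main terms to all $u$ adds only $O(\sigma^{r-1})$, since the omitted region has $|u|\ge c\sigma^{-1/4}$. Apply Lemma 5, first with $\psi=1$ and then with general $\psi$. When $\varepsilon\to0$, we obtain

$$\varepsilon^{p-1}\sum_{\mathcal R_\iota}\psi(u,b)=\sum_{j=0}^{r-2}\sigma^j\iint\psi(u,b)\,b^{(3p-5+j)/2}\Lambda_j(u)\,du\,db+O_p(\varepsilon^{1/2}+\sigma^{r-1}).\tag{14}$$

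Taking $\psi=1$ proves (i). Taking smooth compactly supported $\psi$ then proves (ii).

For $\beta_p>0$ and $t=\theta(\beta)-\theta_0$, the rules given by $\beta$ and $\beta_0$ can differ only when $|U|\le|t^TV|$. Thus

$$0\le R(\beta)-R(\beta_0)\le E\big[|m(U)|1\{|U|\le|t^TV|\}\big]\le C|t|^2.\tag{15}$$

On $\mathcal D$ we have $|t|\le Cha_n\to0$. Together with $R(-\beta)=1-R(\beta)$, this proves (iii). $\square$

*Proof of Theorem 3.* Each root satisfies $\theta(\beta)-\theta_0=\sigma\sqrt b\,u$, so

$$\bar\theta-\theta_0=\sigma\,\frac{\varepsilon^{p-1}\sum\omega(b)\sqrt b\,u}{\varepsilon^{p-1}\sum\omega(b)}.$$

By (14) and (4), the denominator converges in probability to a nonzero constant. Apply (14) to each component of the numerator. For either sign, its $j$th term is

$$\sigma^j\int u\Lambda_j(u)\,du\int_{b_1}^{b_2}\omega(b)b^{(3p-4+j)/2}db .$$

This vanishes for $j=0$ because $\Lambda$ is even, and for $1\le j\le r-2$ by (4). Hence $\bar\theta-\theta_0=O_p(\sigma\varepsilon^{1/2}+\sigma^r)$, where $\sigma\varepsilon^{1/2}=(h/n)^{1/4}$.

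Finally, $R(\beta_0)<1/2$, and training error rates converge uniformly over halfspaces. So $\bar\beta_p>0$ with probability tending to one, and (15) gives the bound on $R(\bar\beta)$. $\square$
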